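# When Is the 0-Approximation Complete? Exact Conditions for Planning with Sensing Actions and Static Causal Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

The 0-approximation of Tu, Son and Baral represents knowledge by a set of literals, and it can reject plans that are correct in the possible world semantics. We give two necessary and sufficient conditions for its completeness.

First, a consistent domain loses no plan for a given goal, from any initial situation, exactly when the accepted plans are closed under two local rules. If the successors of each state can be described by polynomially many sets of literals, this property is **EXPTIME**-complete to decide. It is **PSPACE**-complete if the domain is also deterministic or has no sensing actions. For domains without sensing, it becomes **EXPSPACE**-complete when the bound on successors is dropped or a single initial situation is fixed.

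Second, we determine which state constraints can be written as static causal laws so that the approximation is complete in all domains with sensing actions, conjunctive preconditions and unconditional effects. They are the constraints "x = a or y = b" on suitably encoded variables, where any two variables with more than two values are independent.

## 1 Introduction

An agent with incomplete information can reason about all the states it may be in, but there may be exponentially many. The 0-approximation (Son and Baral 2001) keeps only a set of literals known to hold. This lowers the complexity of planning (Baral et al. 2000). Tu, Son and Baral (2007) extended it to static causal laws and built the conditional planner ASCP on it. They proved soundness and showed by an example that completeness fails in general. A user of such a planner therefore needs to know when its negative answers can be trusted.

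Earlier answers are sufficient conditions. Son and Tu (2006) use a dependency relation between literals. Tu et al. (2011) extend that approach to static laws with at most one literal in the body. Palacios and Geffner (2009) and Bonet and Geffner (2014) prove related methods complete on problems of bounded width. Amir and Russell (2003) and Kumar and Russell (2006) identify classes in which beliefs can be tracked exactly. We know of no earlier condition for the 0-approximation that is also necessary. Even very small domains can be incomplete.

**Example 1.** In the running example of Tu et al. (2007), static laws say that a window is exactly one of *open*, *closed* and *locked*. The action *flip_lock* exchanges *closed* and *locked*. If the agent knows only ¬*open*, then ¬*open* still holds after this action.

The approximation forgets this. It finds that ¬*closed* and ¬*locked* may each become true, and concludes that *open* may become true. It does keep ¬*open* when started with the additional information *closed*, and also when started with ¬*closed*. □

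The failure in this example can be seen by comparing three runs of the approximation. We show that every incomplete domain has a failure of this kind, or a similar one at a single transition (Theorem 1). As a result, checking completeness for *all* initial situations can be exponentially easier than checking it for *one*. For deterministic domains without sensing, the two problems are **PSPACE**-complete and **EXPSPACE**-complete respectively (Theorems 2 and 3).

We then isolate the role of static laws. Without them, the approximation is complete for sensing actions and STRIPS actions. Theorem 4 determines exactly which state constraints can be added without losing this guarantee. For every other set of constraints, however it is written as static laws, some solvable problem of this kind has no plan that the approximation accepts. Theorem 5 gives the corresponding boundary for any representation by sets of literals, provided that the laws derive all entailed literals and neighbouring states differ in one variable.

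Two ideas come from elsewhere. Passing to a counterexample with as few unknowns as possible is used to detect hazards in combinational circuits (Ikenmeyer et al. 2019) and to test propagation completeness (Babka et al. 2013). The constraints in Theorems 4 and 5 are known from the dual discriminator (Fried and Pixley 1979), 0/1/all constraints (Cooper et al. 1994) and quasi-median graphs (Bandelt et al. 1994). Our use of gates in cliques follows the last of these theories.

Section 2 recalls the language and its semantics. Section 3 gives the criterion and its complexity. Section 4 classifies static laws, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 The Language $\mathcal A^c_K$ and Its 0-Approximation

### 2.1 Domains

A literal is a fluent $f$ or its negation. For a set $X$ of literals, $\neg X$ is the set of their complements. A domain $D$ consists of:

- executability conditions $\mathbf{executable}(a,\psi)$;
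- dynamic laws $\mathbf{causes}(a,l,\phi)$;
- static laws $\mathbf{if}(l,\varphi)$, with $\varphi\ne\emptyset$;
- knowledge laws $\mathbf{determines}(a,\theta)$.

Here $\psi,\phi,\varphi,\theta$ are sets of literals. A sensing action has one knowledge law and no dynamic law. Its set $\theta=\{g_1,\dots,g_r\}$ is either $\{f,\neg f\}$ or is governed by $\mathbf{oneof}(\theta)$. The latter abbreviates the laws $\mathbf{if}(\neg g_j,\{g_i\})$ for $i\ne j$, together with $\mathbf{if}(g_i,\{\neg g_j: j\ne i\})$.

$Cl(X)$ is the least superset of $X$ closed under the static laws. An *a-state* is a closed consistent set of literals. A *state* is an a-state that decides every fluent. We write $[X]$ for the set of states containing $X$. An a-state $\delta$ is *valid* if $[\delta]\neq\emptyset$. An action is executable in $\delta$ if $\delta$ contains one of its executability conditions.

Let $a$ be a non-sensing action executable in a state $s$. Let $E$ be the set of heads of its dynamic laws with $\phi\subseteq s$. Following McCain and Turner (1995), its successors are

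$$Res(a,s)=\{t : t \text{ is a state and } t=Cl(E\cup(s\cap t))\}.$$

The domain is *consistent* if these sets are always nonempty, and *deterministic* if they are always singletons.

### 2.2 The 0-Approximation

For a non-sensing action $a$ executable in $\delta$, let

$$e=Cl(\{l:\mathbf{causes}(a,l,\phi)\in D,\ \phi\subseteq\delta\}).$$

Let $pc$ be the least set that contains every $l\notin\delta$ for which $D$ has

- a law $\mathbf{causes}(a,l,\phi)$ with $\neg\phi\cap\delta=\emptyset$, or
- a law $\mathbf{if}(l,\varphi)$ with $\varphi\cap pc\ne\emptyset$ and $\neg\varphi\cap e=\emptyset$.

The only *result* of $a$ in $\delta$ is

$$next(a,\delta)=Cl\big(e\cup(\delta\setminus\neg pc)\big).$$

A sensing action has the results $Cl(\delta\cup\{g_j\})$ for $j=1,\dots,r$.

**Proposition 1** (Tu et al. 2007, Proposition 1). *Let $D$ be consistent, let $s\in[\delta]$, and let $a$ be a non-sensing action executable in the a-state $\delta$. Then $next(a,\delta)\subseteq t$ for every $t\in Res(a,s)$.*

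### 2.3 Plans and Completeness

A plan is $[\,]$, or $[a;p_1]$ with $a$ non-sensing, or $[a;\mathbf{cases}(\{g_j\to p_j\}_{j=1}^r)]$ with $a$ sensing. Fix a goal $G$, which is a set of literals.

An execution from a state chooses any successor at a non-sensing action. At a sensing action it follows the case that is true. We write $\delta\models p$, and call $p$ *correct* from $\delta$, if every execution from a state in $[\delta]$ meets only executable actions and ends in a state containing $G$.

We write $\delta\vdash p$, and say that $p$ is *accepted* from $\delta$, in two cases:

- $p=[\,]$ and $G\subseteq\delta$;
- the first action of $p$ is executable in $\delta$, and $\delta_j\vdash p_j$ for each of its consistent results $\delta_j$.

The accepted plans are the solutions in the sense of Tu et al. (2007). In a consistent domain, Proposition 1 and induction give *soundness*: $\delta\vdash p$ implies $\delta\models p$.

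**Definition 1.** A plan is *lost* at a valid a-state if it is correct but not accepted from it. $D$ is *complete for $G$ at $\delta$* if no plan is lost at $\delta$. It is *complete for $G$* if this holds at every valid a-state.

## 3 A Criterion for Completeness

### 3.1 Two Closure Rules

A *cover* of $Res(a,s)$ is a set $\Delta$ of valid a-states with $\bigcup_{\gamma\in\Delta}[\gamma]=Res(a,s)$. The successors themselves always form a cover.

**Theorem 1.** *Let $D$ be consistent, and fix a cover $\Delta(a,s)$ of each successor set. Then $D$ is complete for $G$ if and only if every plan $p$ satisfies the following conditions.*

**Split.** *Let $\delta$ be a valid a-state that does not decide $f$. If $p$ is accepted from every valid a-state among $Cl(\delta\cup\{f\})$ and $Cl(\delta\cup\{\neg f\})$, then $\delta\vdash p$.*

**Step.** *Let $a$ be a non-sensing action executable in the state $s$. If $p$ is accepted from every member of $\Delta(a,s)$, then $next(a,s)\vdash p$.*

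*Moreover, every lost plan has a subplan, possibly itself, that violates one of these conditions.*

*Proof.* See Appendix A.

Example 1 violates Split, with $G=\{\neg open\}$ and $f=closed$.

### 3.2 Complexity

The *branching* of $D$ is the least $b$ such that every successor set has a cover of size at most $b$. Deterministic domains have branching 1. So do domains whose successor sets, however large, are each described by a set of literals.

**Theorem 2.** *The input is a goal $G$, a number $b$ in unary, and a consistent domain $D$ of branching at most $b$. Deciding whether $D$ is complete for $G$ is*

1. ***EXPTIME**-complete;*
2. ***PSPACE**-complete if $D$ has no sensing actions;*
3. ***PSPACE**-complete if $D$ is deterministic, with arbitrary sensing actions and static laws.*

*The lower bounds hold for $b=1$.*

*Proof.* See Appendix A.

Both the quantification over all initial situations and the bound on branching are needed.

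**Theorem 3.** *For consistent domains without sensing actions, the following problems are **EXPSPACE**-complete:*

1. *completeness for $G$ at a given valid a-state, even for deterministic domains without static laws;*
2. *completeness for $G$, with no bound on branching.*

*Proof.* See Appendix A.

Son and Tu (2006) restore completeness by splitting the initial situation on a set of fluents, which they find by a syntactic analysis. The criterion lets us optimize a semantic version of their notion.

Call a set $W$ of fluents *decisive* for $\delta_0$ and $G$ if $D$ is complete for $G$ at every valid a-state that contains $\delta_0$ and decides $W$. A plan is then correct from $\delta_0$ exactly when it is accepted in each of the at most $2^{|W|}$ valid cases.

**Corollary 1.** *For deterministic domains, one can decide in polynomial space whether a decisive set exists, and find a smallest one if it does.*

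*Proof.* See Appendix A.

## 4 Static Causal Laws That Preserve Completeness

### 4.1 The Classification

Let $\Lambda$ be a set of static laws over fluents $F$. A domain is *plain over $\Lambda$* if

- its static laws are exactly $\Lambda$;
- each action has one executability condition;
- all dynamic laws have empty conditions;
- the effects of each action hold together in some state.

A plain domain may have sensing actions and fluents outside $F$.

**Definition 2.** $\Lambda$ is *safe* if, in every consistent plain domain over $\Lambda$, for every goal and valid a-state, an accepted plan exists whenever a correct plan exists.

Let $S$ be a nonempty set of complete assignments to $F$, regarded as sets of literals. Partition $F$ into blocks $B_1,\dots,B_m$. We view $B_i$ as a variable $x_i$. Its set of values $V_i$ consists of the restrictions $s_i$ of the assignments $s\in S$ to $B_i$.

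Call $V_i$ *scattered* if $u\cap w\not\subseteq v$ for all distinct $u,v,w\in V_i$. A single fluent has scattered values, and so does a **oneof** group. A variable is *large* if it has at least three values.

**Definition 3.** $S$ is *loosely coupled* if no fluent is constant on $S$ and there is a partition into blocks such that

1. every $V_i$ is scattered;
2. $S$ is the set of tuples in $\prod_i V_i$ that satisfy some collection of constraints "$x_i=a$ or $x_j=b$", with $i\ne j$;
3. for any two large variables, every pair of values occurs in $S$.

**Theorem 4.** *For a nonempty set $S$ of complete assignments, the following are equivalent.*

1. *$S$ is the set of states of some safe $\Lambda$.*
2. *$S$ is the set of states of some $\Lambda$ over which every plain domain is consistent and complete for every goal.*
3. *$S$ is loosely coupled.*

*Proof.* See Appendix B.

The class includes every 2-CNF theory without constant fluents, and every collection of **oneof** groups on disjoint fluents.

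**Example 2.** Add a fluent *alarm* to the three states of the window. The constraint "*locked* or *alarm*" is loosely coupled, so it can be written safely.

The constraint "*open* implies *alarm*" cannot. By Lemmas 1 and 6 in Appendix B, safe laws make the successors exactly the minimal changes, and these must form a set $[X]$. Start in (*closed*, ¬*alarm*) and cause ¬*closed*. The minimal changes are (*locked*, ¬*alarm*) and (*open*, *alarm*). Every set $[X]$ containing both also contains (*locked*, *alarm*). □

### 4.2 Other Approximations by Sets of Literals

Call $\Lambda$ *saturated* if every valid a-state $\delta$ equals $\bigcap[\delta]$. Call distinct states $s,t$ *neighbours* if $[s\cap t]=\{s,t\}$.

The next theorem does not refer to $pc$. Under its hypotheses, condition 2 of Definition 3 is needed by every exact representation by literals, whereas condition 3 can be avoided.

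**Theorem 5.** *Let $\Lambda$ be saturated, with a nonempty set of states. Suppose its fluents are partitioned into blocks with scattered values, and that neighbours differ in exactly one block. The following are equivalent for actions with unconditional, jointly satisfiable effects.*

1. *For every such action, the successors of any state form a set $[X]$.*
2. *For every such action and valid a-state $\delta$, the successors of the states in $[\delta]$ form a set $[X]$.*
3. *The states satisfy condition 2 of Definition 3.*

*In item 2, one can take $X$ to be $e$ together with the literals of $\delta$ in those blocks on which $\delta$ already contains $e$.*

*Proof.* See Appendix B.

## 5 Conclusion and Future Work

Completeness of the 0-approximation for a given domain and goal is a closure property of the plans it accepts. For deterministic domains, this property can be checked in polynomial space. The state constraints that guarantee completeness for all plain domains, when suitably written as laws, are exactly the loosely coupled ones.

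Three questions remain. Section 3 concerns the preservation of every plan, and does not analyse the weaker requirement that some plan survive. We have not determined the complexity when sensing and unbounded branching occur together. Finally, the necessity proof of Theorem 4 uses sensing actions, so the class for conformant planning may be larger.

## Appendix A – Proofs Related to the Criterion

### Proof of Theorem 1

Suppose $D$ is complete for $G$. By soundness, the premise of Split gives $\delta\models p$, and hence $\delta\vdash p$. The premise of Step gives $s\models[a;p]$. Hence $s\vdash[a;p]$. Since $next(a,s)$ is consistent by Proposition 1, it accepts $p$.

Conversely, suppose no subplan of $p$ violates either condition. We prove that $\delta\models p$ implies $\delta\vdash p$ for every valid $\delta$. The induction is on $p$ and, for fixed $p$, on the number of fluents that $\delta$ does not decide.

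If $\delta$ does not decide $f$, then $p$ is correct from each valid a-state obtained by splitting on $f$. It is accepted from these by induction, and Split applies.

Now let $\delta$ be a state $s$.

- If $p=[\,]$, correctness and acceptance both mean $G\subseteq s$.
- If $p=[a;q]$, then $q$ is correct from every member of $\Delta(a,s)$. It is accepted from them by induction, and Step applies.
- If $p$ begins with a sensing action, its only consistent result is $s$, for the case that is true in $s$. Induction applies to the corresponding subplan. □

### Proof of Theorem 2

**Upper bounds.** Let $n$ be the number of fluents. A *task* is a pair $(\Gamma,\delta)$. Here $\Gamma$ is a set of at most $\max(2,b)$ a-states, and $\delta$ is an a-state or the symbol $*$. A plan *solves* the task if it is accepted from every member of $\Gamma$ and, unless $\delta=*$, is not accepted from $\delta$.

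Each instance of Split or Step defines a task. We can enumerate these tasks in polynomial space, using all covers of size at most $b$. Validity and the cover property are checked by enumerating states. By Theorem 1, $D$ is incomplete exactly when one of these tasks is solvable.

The empty plan solves $(\Gamma,\delta)$ exactly when all members of $\Gamma$ contain $G$, and either $\delta=*$ or $G\not\subseteq\delta$.

A plan beginning with $a$ solves the task exactly when $a$ is executable throughout $\Gamma$ and its immediate subplans solve tasks $(\Gamma_j,\delta_j)$ of the following form.

- $\Gamma_j$ consists of the consistent $j$-th results of $a$ in members of $\Gamma$.
- If $\delta=*$, or $a$ is not executable in $\delta$, then every $\delta_j$ is $*$.
- Otherwise one $\delta_j$ is the $j$-th result of $a$ in $\delta$, which must be consistent, and the others are $*$.

There are $2^{O(bn)}$ tasks. A least fixed point computation finds the solvable ones in exponential time. Without sensing, each step has one subtask, so nondeterministic polynomial space suffices. Savitch's theorem gives the bound in item 2.

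Now let $D$ be deterministic, and let $p$ be lost at $\delta$. Every state of $[\delta]$ follows one path in the tree of $p$. There is also a path of consistent a-states leading to a node where acceptance fails, because of an inexecutable action or an unmet goal. Keep these at most $2^n+1$ paths, and replace every subplan hanging off them by $[\,]$. The pruned plan is still lost.

Let $w(q)$ be the least number of paths from the root that cover all action nodes of a plan $q$. By the last assertion of Theorem 1, some enumerated task has a solution $q$ with $w(q)\le 2^n+1$.

Guess this solution depth first. At a sensing node, process a child with the largest $w$ last, reusing the parent's stack frame. We have $\sum_j w(q_j)\le w(q)$, so every other child has at most half the parent's value. A child of value zero is empty. The stack therefore has $O(n)$ frames, each of polynomial size. This gives the bound in item 3.

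**Lower bounds.** Consider planning from a complete initial state, with conjunctive preconditions, unconditional effects and a conjunctive goal $H$. With deterministic actions, this is **PSPACE**-hard (Bylander 1994). With two observable outcomes per action, the existence of a finite plan that succeeds for all outcomes is **EXPTIME**-hard. The latter follows from the standard encoding of alternating polynomial-space machines (see Littman 1997; Rintanen 2004).

We express either problem by a plain domain $D_0$ with initial state $s_0$. The first needs no encoding. For the second, add $\mathbf{oneof}(\{y_*,y_0,y_1\})$, an action sensing this group, and fluents $busy_a$. Initially $y_*$ is true and every $busy_a$ is false.

- Action $a$ requires its original precondition and $y_*$. It causes $\neg y_*$ and $busy_a$.
- For $i=0,1$, action $a_i$ requires $busy_a$ and $y_i$. It causes the $i$-th outcome of $a$, together with $y_*$ and $\neg busy_a$.

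The static laws choose $y_0$ or $y_1$ after $a$, so solvability is preserved. By Lemma 5 in Appendix B, the approximation describes the possible states of $D_0$ exactly along every branch.

To obtain $D$, add fluents $u,v,done$ and two actions.

- *start* has executability condition $s_0$. It causes $v$ if $u$, and $\neg v$ if $\neg u$.
- *finish* has executability condition $H$. It causes $done$ if $u$, and $done$ if $\neg v$.

The goal is $\{done\}$, and the branching is 1. In the first case, $D$ is deterministic and has no sensing actions.

Suppose the given problem is solvable. Execute *start*, then a solution, then *finish* at each leaf. This plan is correct from $s_0$ with the new fluents unknown. It is not accepted, since neither $u$ nor $\neg v$ ever becomes known.

Suppose the given problem is unsolvable, and let $\delta\models p$ with $\delta$ valid. Preconditions and observations concern only $D_0$. Thus all actions on a consistent branch of the approximation are executable. The branch is also followed by a real execution, for every initial value of $(u,v,done)$ allowed by $\delta$. Once $done$ is known, it stays known. We may therefore assume $done\notin\delta$, and must show that it becomes known on every such branch.

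If $u\in\delta$, the branch must contain *finish*, and the approximation derives $done$ there.

Otherwise, take the initial values $\neg u$ and $\neg done$, and make $v$ true unless $\neg v\in\delta$. Until the first *start*, $done$ is true in this execution only if it is known. Suppose that *start* occurs while $done$ is false. Then the state of $D_0$ is $s_0$, and every continuation must reach *finish*. This would solve the given problem. So $done$ becomes true, and known, before any *start*.

Hence $D$ is complete exactly when the given problem is unsolvable. Both classes are closed under complement. □

### Proof of Theorem 3

For membership, guess a lost sequence one action at a time. Store the set of possible states and the approximate a-state, or a flag recording that the approximation has rejected. This uses exponential space, and Savitch's theorem applies.

Conformant planning with deterministic actions is **EXPSPACE**-hard (Rintanen 2004). We use it in the following form. Given circuits

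$$\iota:\{0,1\}^k\to\{0,1\}^m,\qquad T_1,\dots,T_r:\{0,1\}^m\to\{0,1\}^m,$$

is there a composition $T$ of the $T_i$ such that the first bit of $T(\iota(y))$ is 1 for every $y$? To obtain this form, store two flags with the planning state: whether $y$ was an initial state, and whether all actions so far were executable. The first bit records that either $y$ was not initial, or all actions were executable and the goal holds.

Represent each bit by two registers, for the bit and its negation. Each circuit becomes a program without constants, with instructions $z:=x\wedge x'$ and $z:=x\vee x'$, where $z$ differs from the operands. Each program ends by copying its outputs to $2m$ common registers. The program for $\iota$ reads the literal $c_j$ for $y_j$, and the literal $\neg d_j$ for its negation.

Make each register a fluent and each instruction an action. For $z:=x\wedge x'$, the action causes $z$ if $\{x,x'\}$, and causes $\neg z$ if $\{\neg x\}$ or if $\{\neg x'\}$. Disjunction is dual.

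Each instruction requires a control fluent, turns it off, and turns on the next one. Every program ends at the control fluent *idle*, and each $T_i$ starts there. The goal consists of *idle* and the register for the first bit.

If no register is known true and all $c_j,d_j$ are unknown, the approximation never derives that a register is true. It then accepts no plan.

**Item 1.** Identify $d_j$ with $c_j$. Initially these fluents are unknown, control is at the first instruction of $\iota$, and everything else is false. A correct plan exists exactly when $T$ exists, and no plan is accepted.

**Item 2.** Keep $c_j,d_j$ distinct. Add fluents $h$ and $o_j$, and the laws

$$\mathbf{if}(c_j,\{h,\neg o_j\}),\quad \mathbf{if}(d_j,\{h,\neg o_j\}),\quad \mathbf{if}(o_j,\{h,\neg c_j\}),\quad \mathbf{if}(o_j,\{h,\neg d_j\}).$$

Add an action *begin*, executable only in the state where every fluent is false. It causes $h$ and the first control fluent of $\iota$.

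By the definition of $Res$, its successors have $(c_j,d_j,o_j)\in\{110,001\}$, independently for each $j$. The instructions are deterministic and leave $h,c_j,d_j,o_j$ unchanged. Thus the domain is consistent.

If $T$ exists, then *begin*, followed by the programs for $\iota$ and $T$, is correct from the all-false state. It is not accepted, because soundness leaves all $c_j,d_j$ unknown after *begin*.

If $T$ does not exist, no plan that is correct from a valid a-state contains *begin*. Let $\delta\models p$ with $\delta$ valid. Complete $\delta$ by making every unknown $d_j$ and $o_j$ true, and every other unknown fluent false.

This completion is a state. Indeed, a violated law requires $h$ and $\neg o_j$. Both would belong to $\delta$, which would then contain $c_j$ and $d_j$.

Call registers, control fluents and the literals $c_j,\neg d_j$ *positive items*. Along the execution from our completion, every true positive item is known to the approximation. This holds initially. An instruction makes a positive item true through a condition consisting of positive items, and the approximation retains all fluents that the instruction does not write. Since preconditions and the goal consist of positive items, $\delta\vdash p$. □

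### Proof of Corollary 1

Suppose a plan is lost at a valid $\delta\supseteq\delta_0$ that decides $W$. Prune it as in the proof of Theorem 2. Enlarge $\delta$ to a maximal valid a-state at which the pruned plan is lost. Then either $\delta$ is a state or Split fails at $\delta$.

Conversely, a loss at such a state or a failure of Split at such an a-state shows that $W$ is not decisive. The depth-first procedure finds failures of Split. It also finds losses at states if $\Gamma$ is replaced by the true state, updated by $Res$. Finally, enumerate the sets $W$ by size. □

## Appendix B – Proofs Related to Static Causal Laws

Let $S$ be the set of states. Put $I(s,t)=[s\cap t]$, the set of states *between* $s$ and $t$. A *convex* set is a nonempty set $[X]$. It contains the interval between any two of its members. Put

$$Min_s(C)=\{t\in C: I(s,t)\cap C=\{t\}\}.$$

Distances are Hamming distances. Two facts can be checked one fluent at a time.

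- **(B1)** If $t\in I(s,u)$, then $I(s,t)\subseteq I(s,u)$ and $d(s,u)=d(s,t)+d(t,u)$.
- **(B2)** If $v\in I(s,u)$ and $t\in I(v,u)$, then $v\in I(s,t)$.

They have three consequences. For $u\in C$, the interval $I(s,u)$ meets $Min_s(C)$. Any two states are joined by a path of neighbours inside their interval. Finally, if $w$ is a member of $I(u,s)\cap I(u,t)$ farthest from $u$, then

$$I(w,s)\cap I(w,t)=\{w\}.$$

We call such a $w$ an *apex* of $u$ over $s,t$.

For saturated laws, the successors are the minimal changes of Winslett (1988).

**Lemma 1.** *If $\Lambda$ is saturated and $a$ has unconditional effects $E$ with $[E]\ne\emptyset$, then $Res(a,s)=Min_s([E])$. In particular, plain domains over $\Lambda$ are consistent.*

*Proof.* Saturation gives $Cl(X)=\bigcap[X]$ whenever $[X]\neq\emptyset$. Thus $t=Cl(E\cup(s\cap t))$ exactly when $[E]\cap I(s,t)=\{t\}$. □

### Proof of Theorem 5

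For scattered values, $t\in I(s,u)$ means that $t_i\in\{s_i,u_i\}$ for every $i$. In Lemmas 2 and 3, assume conditions 1 and 2 of Definition 3.

Call nonempty sets $U_i\subseteq V_i$ *propagated* if, for each constraint "$x_i=a$ or $x_j=b$", read in either order, $a\notin U_i$ implies $U_j=\{b\}$.

**Lemma 2.** *Let the $U_i$ be propagated, and let $C=S\cap\prod_i U_i$. For $s\in S$, the set $Min_s(C)$ consists of all tuples $t\in\prod_i U_i$ such that $t_i=s_i$ whenever $s_i\in U_i$. The projection of $C$ on block $i$ is $U_i$.*

*Proof.* Take such a tuple $t$ and a constraint that $s$ satisfies through $s_i=a$. If $a\in U_i$, then $t_i=a$. Otherwise $t_j=b$. So $t\in C$.

A member of $C$ between $s$ and $t$ must agree with $t$ on every block, so $t$ is minimal. For any $u\in C$, replacing $u_i$ by $s_i$ whenever $s_i\in U_i$ gives such a tuple between $s$ and $u$. Thus there are no other minimal members.

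For the last assertion, choose $s$ with $s_i$ equal to any prescribed value in $U_i$. □

Suppose $[\delta]\ne\emptyset$ and $\delta=\bigcap[\delta]$. Let $D_i$ be the set of values containing the literals of $\delta$ in block $i$. These sets are propagated, and $[\delta]=S\cap\prod_i D_i$. For another such set $e$, define $U_i$ in the same way. Let

$$N=\{i:D_i\not\subseteq U_i\}.$$

Equivalently, $N$ is the set of blocks that meet $e\setminus\delta$.

**Lemma 3.** *The union $R$ of the sets $Min_s([e])$, over $s\in[\delta]$, consists of the states $t$ with $t_i\in U_i$ for $i\in N$ and $t_i\in D_i$ for $i\notin N$. For $i\in N$, its projection on block $i$ is $U_i$.*

*Proof.* By Lemma 2, every member of $R$ has this form. Conversely, take such a state $t$. Put $s_i=t_i$ if $t_i\in D_i$. Otherwise $i\in N$, and we choose $s_i\in D_i\setminus U_i$. Lemma 2 for the $D_i$ shows that $s\in[\delta]$. For the $U_i$, it shows that $t\in Min_s([e])$.

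For the projection, start from a state of $[\delta]$ with $s_i\notin U_i$. □

**Lemma 4.** *Suppose that the values are scattered, each variable has at least two values, neighbours differ in exactly one block, and $Min_s(C)$ is convex for every state $s$ and convex $C$. Then condition 2 of Definition 3 holds.*

*Proof.* Let $w$ be an apex of $u$ over $s,t$. We claim that

$$w_i=s_i\ \text{ if } s_i=t_i,\qquad w_i=u_i\ \text{ otherwise.}\tag{1}$$

The second case follows from $w_i\in\{u_i,s_i\}\cap\{u_i,t_i\}$.

For the first, put $C=I(w,t)$. Then $w\in Min_s(C)$. Choose $t'\in Min_s(C)\cap I(s,t)$, so that $t'_i=s_i$. Suppose $w_i\ne s_i$. A path of neighbours from $w$ to $t'$ inside their interval contains a step from some $r$ to some $r'$ that changes only block $i$, from $w_i$ to $s_i$. By convexity, both belong to $Min_s(C)$. But $r'\in I(s,r)$, a contradiction.

Thus $S$ is closed under the coordinatewise majority operation (1). Such a relation is determined by its binary projections (Baker and Pixley 1975).

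View the projection on blocks $i,j$ as a matrix. By (1), a row or column with two entries is full. Some row $a$ is full, because some pair of neighbours differs only in block $j$. If another row is full, then all columns are full. Otherwise each other row has one entry. The column $b$ of any such entry has two entries and is full. The projection is then exactly "$x_i=a$ or $x_j=b$". □

We now prove Theorem 5. No fluent is constant, since saturation gives $\bigcap S=Cl(\emptyset)=\emptyset$. Lemmas 1 and 4 give $1\Rightarrow3$. Lemmas 1 and 3 give $3\Rightarrow2$ and the stated formula. The implication $2\Rightarrow1$ is immediate. □

### Proof of Theorem 4: Sufficiency

The implication $2\Rightarrow1$ is immediate. For $3\Rightarrow2$, let $S$ be loosely coupled.

Let $\Lambda$ contain all nontrivial laws with a one-literal body that are true throughout $S$. For each large block, add laws within that block that are true throughout $S$. Add enough that every closed consistent set of the block's literals is the intersection of a nonempty set of values. All true laws within the block suffice. For a **oneof** group, its usual laws suffice.

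**Lemma 5.** *The states of $\Lambda$ are $S$. In a plain domain over $\Lambda$, every a-state $\delta$ is valid and equals $\bigcap[\delta]$. For each non-sensing action $a$ executable in $\delta$,*

$$[next(a,\delta)]=\bigcup_{s\in[\delta]}Res(a,s).$$

*Proof.* Treat additional fluents as unconstrained two-valued blocks. The two values of a small block are complementary, so any one of its literals entails an entire value. Hence the part of $\delta$ in each block is the intersection of the nonempty set $D_i$ of values containing it.

For a constraint "$x_i=a$ or $x_j=b$" with $a\notin D_i$, some literal of $\delta$ excludes $a$. That literal entails all of $b$. So the $D_i$ are propagated. By Lemma 2, $\delta$ is the intersection of a nonempty subset of $S$. This proves the first two assertions, and Lemma 1 now applies.

Use the notation of Lemma 3. We claim that every $m\in pc$ in a block $j\notin N$ has the following property:

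> Block $j$ has two values, and $m$ is entailed by a literal that belongs to a large block in $N$ and holds in some member of $R$.

We use induction on the construction of $pc$. Literals introduced by dynamic laws belong to $e\setminus\delta$, so their blocks are in $N$.

Suppose a static law introduces $m$ in block $j\notin N$, using an earlier literal $m'\in pc$. This cannot be a law within a large block, by the induction hypothesis for $m'$. So it is $\mathbf{if}(m,\{m'\})$, and $\neg m'\notin e$. Let $i$ be the block of $m'$.

- If $i\in N$ has two values, then $U_i$ is a singleton. Hence $m'\in e$ and $m\in e\setminus\delta$, contradicting $j\notin N$.
- If $i\in N$ is large, then $m'$ holds in some value of $U_i$. By Lemma 3, it holds in some member of $R$.
- If $i\notin N$, the literal supplied by the induction hypothesis entails $m'$, and therefore $m$.

In the last two cases, a literal of a large block in $N$ entails $m$. Since no fluent is constant, condition 3 forces block $j$ to have two values. This proves the claim.

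Such an $m$ holds in a member of $R$, whose $j$-th value is in $D_j$. Thus $\neg m\notin\delta$. It follows that $next(a,\delta)$ contains $e$ and all literals of $\delta$ outside the blocks in $N$. By Lemma 3, $[next(a,\delta)]\subseteq R$. Proposition 1 gives the reverse inclusion. □

Completeness follows by induction on plans. A goal or executability condition that holds throughout $[\delta]$ is contained in $\delta$. Lemma 5 handles non-sensing actions. For sensing actions, $[Cl(\delta\cup\{g\})]$ is exactly the set of states in $[\delta]$ that contain $g$. □

### Proof of Theorem 4: Necessity

Let $\Lambda$ be safe. We first extract properties of the approximation, then recover the variables from the neighbour relation.

**Lemma 6.** *$\Lambda$ is saturated, and no fluent is constant. If $\delta$ is valid and $a$ has satisfiable unconditional effects $E$, then*

$$[next(a,\delta)]=\bigcup_{s\in[\delta]}Min_s([E]).$$

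*In particular, $Min_s(C)$ is convex whenever $C$ is convex.*

*Proof.* If $l$ holds throughout $[\delta]$, apply safety to the domain with no actions and the goal $\{l\}$. This gives $l\in\delta$. Taking $\delta=\emptyset$ excludes constant fluents.

Let $R$ be the displayed union. By Lemma 1 and Proposition 1, $R\subseteq[next(a,\delta)]$.

For the converse, form a plain domain with new fluents *ready* and *done*.

- The action $a$ requires ¬*ready* and causes $E$ and *ready*.
- Each original fluent can be sensed when *ready* holds.
- For each $t\in R$, an action requires $t$ and *ready*, and causes *done*.

This domain is consistent by Lemma 1. From $\delta\cup\{\neg ready,\neg done\}$, the goal *done* is achieved by executing $a$, sensing everything, and choosing the appropriate last action.

By safety, some plan is accepted. It must begin with $a$. By soundness, its remainder is correct from $u\cup\{ready,\neg done\}$ for every $u\in[next(a,\delta)]$. This is possible only if $u\in R$. □

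**Lemma 7.** *Compute $e$ and $pc$ for an action in $\delta$. If $u\in[e]$ and $Y$ is closed with $\delta\cap u\subseteq Y\subseteq u$, then $Y\cup(pc\cap u)$ is closed.*

*Proof.* Suppose this set contains the body $\varphi$ of a law with head $l$. Then $l\in u$. If $\varphi\subseteq Y$ or $l\in\delta$, then $l\in Y$. Otherwise $\varphi$ meets $pc$. Also $\neg\varphi\cap e=\emptyset$, because $u$ contains both $\varphi$ and $e$. Thus $l\in pc$. □

**Lemma 8.** *Let $C$ be convex, $s\in S$ and $u\in C$. Some $t\in Min_s(C)$ lies in $I(u,r)$ for every $r\in Min_s(C)$.*

*Proof.* Apply an action with effects $e=\bigcap C$ in the state $s$, and put $W=s\cup pc$. A state contains $s\setminus\neg pc$ exactly when it is a subset of $W$. So Lemma 6 gives

$$Min_s(C)=\{t\in C:t\subseteq W\}.$$

In particular, $e\subseteq W$. Choose $t\in C$ containing $u\cap W$, with $X=t\cap W$ maximal. Lemma 7, with $Y=s\cap t$, shows that $X$ is closed.

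If $X\neq t$, saturation gives a state $t'\in[X]$ different from $t$. It belongs to $C$ because $e\subseteq X$. Where $t'$ differs from $t$, the literal of $t$ is outside $W$, so the literal of $t'$ is in $s$. Hence $t'\cap W$ strictly contains $X$, a contradiction.

Therefore $t\in Min_s(C)$. For every $r\in Min_s(C)$, we have $u\cap r\subseteq u\cap W\subseteq t$. □

**Lemma 9.**

1. *Let $a,b$ be neighbours of $s$, with $s\notin I(a,b)$. If $a\in I(s,u)$, then $a\in I(u,b)$.*
2. *If $s,t$ are neighbours, every apex over $s,t$ is $s$, $t$, or a neighbour of both.*
3. *Every pair of neighbours lies in a unique maximal clique of the neighbour graph.*

*Proof.* (1) Choose $l\in(a\cap b)\setminus s$, and put $C=[\{l\}]$. Then $u\in C$ and $a,b\in Min_s(C)$. Lemma 8 gives a minimal $t\in I(u,a)\cap I(u,b)$. By (B2), $a\in I(s,t)$. Hence $t=a$.

(2) Let $w\notin\{s,t\}$ be an apex, and let $v\in I(t,w)$ be a neighbour of $t$. For $C=I(t,w)$, we have $s\notin C$, and both $t$ and $w$ belong to $Min_s(C)$. By convexity, so does $v$. Thus $t\notin I(s,v)$.

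Item 1, applied at $t$, gives $v\in I(w,s)$. The apex property forces $v=w$. So $w$ is a neighbour of $t$, and by symmetry of $s$.

(3) Let $a,c$ be distinct common neighbours of the neighbours $s,t$. If $s\in I(a,c)$, item 1 applied at $a$ gives $s\in I(c,t)$, which is impossible. Thus $I(a,s)\cap I(a,c)=\{a\}$, and $a$ is an apex over $s,c$. By item 2, $a$ and $c$ are neighbours. Hence $s$, $t$ and all their common neighbours form a clique. □

**Lemma 10.** *The fluents can be partitioned into blocks with scattered values so that neighbours differ in exactly one block. For each block, some clique takes every value on that block and is constant elsewhere.*

*Proof.* For a maximal clique $K$, let $B(K)$ be the set of fluents that are not constant on $K$. Given a state $u$, choose $g\in K$ nearest to $u$.

For any other $s\in K$, an apex of $u$ over $g,s$ belongs to $K$ by Lemma 9. It lies in $I(u,g)$, so it equals $g$. Thus $g\in I(u,s)$ for every $s\in K$. It follows that $u$ agrees with $g$ on $B(K)$. Call $g$ the *gate* of $u$ in $K$.

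Consequently, $S$ and $K$ have the same restrictions to $B(K)$. These are scattered, because the members of $K$ are pairwise neighbours and agree elsewhere.

Write $\lambda(s,t)$ for the set of fluents on which $s,t$ differ. Let $s',t'$ be members of a maximal clique $K'$ that differ somewhere on $B(K)$. We claim that $\lambda(s',t')\subseteq B(K)$.

Their gates $s,t$ in $K$ satisfy

$$\emptyset\ne\lambda(s,t)=\lambda(s',t')\cap B(K)\subseteq B(K').$$

Let $s'',t''$ be the gates of $s,t$ in $K'$. Then $\lambda(s'',t'')=\lambda(s,t)$. On this set, $s'$, $s$ and $s''$ agree. Hence $s''\in I(s',t'')=\{s',t''\}$, and so $s''=s'$. Similarly $t''=t'$. Therefore $\lambda(s',t')=\lambda(s,t)$, proving the claim.

Suppose $f\in B(K)\cap B(K')$. The pairs in $K'$ that differ on $f$ form a connected graph on $K'$. By the claim, each such pair agrees outside $B(K)$. So $B(K')\subseteq B(K)$, and equality follows by symmetry.

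Every fluent changes along some path of neighbours, since none is constant. The distinct sets $B(K)$ are therefore the required blocks. □

Lemmas 10, 6 and 4 give conditions 1 and 2 of Definition 3. The proof of Lemma 4 also shows that each binary projection is either full or given by one constraint.

It remains to prove condition 3. Suppose that "$x_i=a$ or $x_j=b$" holds between two large variables. Choose distinct values $a,a',a''\in V_i$ and distinct values $b,b',b''\in V_j$.

Take the clique $K$ for block $j$ from Lemma 10. On it, $x_i=a$. Let $p,q\in K$ have $p_j=b'$ and $q_j=b''$. Choose a state $s$ with $s_i=a'$, so that $s_j=b$.

In the a-state $\delta=s\cap p$, apply an action with effects $a\cap a''$. Let $\delta'$ be its approximate result. The states in $[e]$ are those with $x_i\in\{a,a''\}$. They include $K$, so Lemma 2 shows that the action never changes $x_j$. On $[\delta]$ we have $x_j\in\{b,b'\}$. By Lemma 6,

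$$q\notin[\delta'].\tag{2}$$

Since the values are scattered, we can choose literals

$$l\in a''\setminus(a\cup a'),\qquad m\in(b\cap b'')\setminus b'.$$

By Lemma 2, $s$ has a successor $t$ with $t_i=a''$. We have $\neg l\in\delta$, $l\in t$ and $\delta'\subseteq t$. Hence $l\in pc$.

Every state containing $l$ has $x_j=b$, so saturation gives $m\in Cl(\{l\})$. By Lemma 7, the set $(\delta\cap t)\cup(pc\cap t)$ is closed. It contains $l$, and therefore $m$. Since $m\notin p$ and $\delta\subseteq p$, we obtain $m\in pc$.

By Lemma 7 again, $(p\cap q)\cup(pc\cap q)$ is closed. It contains $(p\cap q)\cup\{m\}$, whose only state is $q$. By saturation it contains $q$, and so $q\setminus p\subseteq pc$.

Thus $\delta\setminus\neg pc\subseteq q$. Since also $e\subseteq q$, we have $\delta'\subseteq q$. This contradicts (2). Hence $S$ is loosely coupled. □

## References

Amir, E. and Russell, S. 2003. Logical filtering. In *Proc. IJCAI*.

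Babka, M., Balyo, T., Čepek, O., Gurský, Š., Kučera, P. and Vlček, V. 2013. Complexity issues related to propagation completeness. *Artificial Intelligence* 203.

Baker, K. and Pixley, A. 1975. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift* 143.

Bandelt, H.-J., Mulder, H. M. and Wilkeit, E. 1994. Quasi-median graphs and algebras. *Journal of Graph Theory* 18.

Baral, C., Kreinovich, V. and Trejo, R. 2000. Computational complexity of planning and approximate planning in the presence of incompleteness. *Artificial Intelligence* 122.

Bonet, B. and Geffner, H. 2014. Belief tracking for planning with sensing: Width, complexity and approximations. *JAIR* 50.

Bylander, T. 1994. The computational complexity of propositional STRIPS planning. *Artificial Intelligence* 69.

Cooper, M., Cohen, D. and Jeavons, P. 1994. Characterising tractable constraints. *Artificial Intelligence* 65.

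Fried, E. and Pixley, A. 1979. The dual discriminator function in universal algebra. *Acta Scientiarum Mathematicarum* 41.

Ikenmeyer, C., Komarath, B., Lenzen, C., Lysikov, V., Mokhov, A. and Sreenivasaiah, K. 2019. On the complexity of hazard-free circuits. *Journal of the ACM* 66. arXiv:1711.01904.

Kumar, T. K. S. and Russell, S. 2006. On some tractable cases of logical filtering. In *Proc. ICAPS*.

Littman, M. 1997. Probabilistic propositional planning: Representations and complexity. In *Proc. AAAI*.

McCain, N. and Turner, H. 1995. A causal theory of ramifications and qualifications. In *Proc. IJCAI*.

Palacios, H. and Geffner, H. 2009. Compiling uncertainty away in conformant planning problems with bounded width. *JAIR* 35. arXiv:1401.3468.

Rintanen, J. 2004. Complexity of planning with partial observability. In *Proc. ICAPS*.

Son, T. C. and Baral, C. 2001. Formalizing sensing actions: A transition function based approach. *Artificial Intelligence* 125.

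Son, T. C. and Tu, P. H. 2006. On the completeness of approximation based reasoning and planning in action theories with incomplete information. In *Proc. KR*.

Tu, P. H., Son, T. C. and Baral, C. 2007. Reasoning and planning with sensing actions, incomplete information, and static causal laws using answer set programming. *Theory and Practice of Logic Programming* 7. arXiv:cs/0605017.

Tu, P. H., Son, T. C., Gelfond, M. and Morales, A. R. 2011. Approximation of action theories and its application to conformant planning. *Artificial Intelligence* 175.

Winslett, M. 1988. Reasoning about action using a possible models approach. In *Proc. AAAI*.
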